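# A Short Proof of Quadratic Convergence for Optimal Dextrous Hand Grasping

Claude

*Autonomous unpublished manuscript*

***Abstract*—Grasping forces can be computed by minimizing $\operatorname{tr}P-\log\det P$ over positive definite matrices subject to linear equations. Helmke, Hüper, and Moore showed that a Newton algorithm with an explicit step size converges quadratically to the unique minimizer from every strictly feasible starting point. We give a short, self-contained proof of their theorem. It uses the inequality $\log x\le x-1$ and three applications of the Cauchy–Schwarz inequality to the equation defining the Newton direction. Only the first derivative of the cost is needed.**

***Index Terms*—Dextrous hand, log-determinant barrier, Newton algorithm, positive definite programming, quadratic convergence.**

## I. Introduction

A robotic hand holding an object has to cancel the external load while keeping each contact force inside its friction cone. Since the forces are computed online, one wants an algorithm whose convergence is both fast and certain.

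In [1] and [2], the friction conditions are expressed as positive definiteness of a matrix, and the forces are found by minimizing a barrier cost. Helmke, Hüper, and Moore [3] replace the line search of those papers by a step size in closed form. Their main result [3, Theorem V.1] is that the resulting Newton algorithm converges quadratically from every strictly feasible point. A related algorithm for Jordan algebras appears in [4].

The proof in [3] obtains descent from a bound on the second derivative of the cost, and refers to Lyapunov arguments for global convergence. For the rate, it differentiates the iteration map. The step size is not smooth at the optimum, so this calls for a Lipschitz analysis of the derivative and a fixed-point lemma for maps that need not be $C^2$.

Two other approaches are known for related step sizes. The theory of self-concordance [5], [6, Ch. 5] compares Hessians at nearby points and integrates the comparison along a segment. In that setting, [7] estimates the error in the Hessian norm at the minimizer and treats a damped step as a perturbed full step. We borrow both devices. The method of approximate centers [8], [9] is algebraic, and is closest in spirit to our argument. It uses a least-squares description of the Newton decrement to compare the decrements at successive iterates. A separate comparison of decrement and error is then needed to bound each error by the square of the preceding one.

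We compare the Newton direction $G$ directly with the error $E=P-P^*$. The direction is defined by a linear equation that holds for every tangent vector $X$, and we evaluate this equation at three vectors:

- $X=G$ bounds the decrement by the error.
- $X=E$ bounds the error by the decrement, so that descent implies global convergence.
- $X=G-E$ shows that $G$ and $E$ agree up to second order, which gives the rate.

The last step is a constrained form of the classical squaring of the error in Schulz's iteration for a matrix inverse [10]. The outline, descent followed by a rate estimate, is the usual one. The saving is that one equation supplies all three estimates. We do not differentiate the iteration map, estimate a Taylor remainder, or compare successive Newton directions. Uniqueness of the minimizer follows from convergence, without a convexity argument. No result of the cited works is assumed.

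Sections II–IV describe the constraints, the cost, and the Newton direction. Section V proves the theorem, and Section VI concludes.

## II. Grasping Constraints and Notation

Let $\mathcal S$ be the real vector space of real symmetric, or complex Hermitian, $n\times n$ matrices with a fixed block diagonal structure. Given $A_j\in\mathcal S$ and $b_j\in\mathbb R$, the feasible set and its tangent space are

$$
\begin{aligned}
\mathcal P&=\{P\in\mathcal S \mid P>0,\ \operatorname{tr}(A_jP)=b_j\text{ for all }j\},\\
T&=\{X\in\mathcal S\mid \operatorname{tr}(A_jX)=0\text{ for all }j\}.
\end{aligned}
$$

We assume that $\mathcal P$ is nonempty. In [3] there are six equations and one $2\times2$ block per finger, real for point contacts and complex for soft contacts. The block sizes and the number of equations play no role here.

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Recall that $\|A\|_2\le\|A\|$ and $\|ABC\|\le\|A\|_2\|B\|\|C\|_2$.

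## III. The Cost Function

The cost to be minimized on $\mathcal P$ and its derivative are

$$
\Phi(P)=\operatorname{tr}P-\log\det P,\qquad D\Phi(P)X=\operatorname{tr}\big((I-P^{-1})X\big). \tag{1}
$$

The following compactness argument is standard; compare [1], [2].

*Lemma III.1:* The function $\Phi$ attains its minimum on $\mathcal P$. For each $P_0\in\mathcal P$ there is $\kappa\ge1$ such that $P\le\kappa P'$ for all $P,P'$ in

$$
K=\{P\in\mathcal P\mid\Phi(P)\le\Phi(P_0)\}.
$$

*Proof:* We have $\Phi(P)=\sum_i(x_i-\log x_i)$, where the $x_i$ are the eigenvalues of $P$. Each term is positive and tends to infinity as $x_i\to0$ or $x_i\to\infty$. Hence $K$ lies in a compact set $\{P\in\mathcal P\mid mI\le P\le MI\}$ with $0<m\le M$. A minimizer on this set is a minimizer on $\mathcal P$, and $\kappa=M/m$ has the required property. ■

## IV. The Newton Direction

For $P\in\mathcal P$ and $X\in\mathcal S$, put

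$$
\tilde X=P^{-1/2}XP^{-1/2},\qquad \|X\|_P=\|\tilde X\|.
$$

The Riemannian gradient $G=\operatorname{grad}\Phi(P)$ represents $D\Phi(P)$ in the inner product $\operatorname{tr}(\tilde X\tilde Y)$ on $T$. That is, $G$ is the unique element of $T$ with

$$
\operatorname{tr}(\tilde G\tilde X)=\operatorname{tr}\big((I-P^{-1})X\big)\qquad\text{for all }X\in T. \tag{2}
$$

The full Newton step is $-G$, and the *Newton decrement* is $\lambda=\lambda(P)=\|\tilde G\|$. In a basis of $T$, (2) is a nonsingular linear system with coefficients continuous in $P$. Thus $G$ and $\lambda$ are continuous on $\mathcal P$.

These are the quantities used in [3]. The gradient in [3, (31)] is an element of $T$ of the form $P(I-P^{-1}-\sum_j\beta_jA_j)P$, so it satisfies (2). Taking $X=G$ in (2) identifies $\lambda$ with the decrement in [3, (42)].

## V. Explicit Step Size and Quadratic Convergence

### A. The Step Size

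The step size of [3] is

$$
\alpha=\alpha(P)=\frac{1+2\lambda-\sqrt{1+4\lambda}}{2\lambda^2}=s^2,
\qquad s=\frac{2}{1+\sqrt{1+4\lambda}}\in(0,1], \tag{3}
$$

with $\alpha=1$ when $\lambda=0$. Since $\lambda s^2+s=1$, we have

$$
\alpha\lambda=1-s,\qquad 0\le1-\alpha=(1+s)\alpha\lambda\le2\lambda. \tag{4}
$$

We first check that a step preserves feasibility and reduces the cost.

*Lemma V.1:* For every $P\in\mathcal P$, the matrix $P_+=P-\alpha G$ lies in $\mathcal P$, and

$$
\Phi(P)-\Phi(P_+)\ge\lambda(1-s)^2. \tag{5}
$$

*Proof:* Let $u_i$ be the eigenvalues of $\alpha\tilde G$. Then $\sum_iu_i^2=\alpha^2\lambda^2$, so $1-u_i\ge1-\alpha\lambda=s>0$. Thus $P_+=P^{1/2}(I-\alpha\tilde G)P^{1/2}$ is positive definite, and it lies in $\mathcal P$ because $G\in T$.

Taking $X=G$ in (2) gives $\operatorname{tr}G=\lambda^2+\operatorname{tr}\tilde G$. The inequality $\log x\le x-1$ at $x=1/(1-u)$ gives $u+\log(1-u)\ge-u^2/(1-u)$ for $u<1$. Therefore

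$$
\begin{aligned}
\Phi(P)-\Phi(P_+)&=\alpha\lambda^2+\sum_i\big(u_i+\log(1-u_i)\big)\\
&\ge\alpha\lambda^2-\frac{\alpha^2\lambda^2}{s}
=\alpha\lambda^2(1-s)=\lambda(1-s)^2. \qquad\blacksquare
\end{aligned}
$$

### B. Newton Direction and Error

Let $P^*$ be any minimizer of $\Phi$ on $\mathcal P$. We measure errors in the fixed norm $\|\cdot\|_*=\|\cdot\|_{P^*}$.

*Lemma V.2:* Suppose that $P\in\mathcal P$ and $\kappa^{-1}P^*\le P\le\kappa P^*$ for some $\kappa\ge1$. Put $E=P-P^*$ and $e=\|E\|_*$. Then

$$
\lambda\le e,\qquad e\le\kappa^2\lambda,\qquad \|G-E\|_*\le\kappa^2e^2. \tag{6}
$$

*Proof:* Let $Q=P^{1/2}(P^*)^{-1}P^{1/2}$ and $Z=Q-I$. The hypothesis says that $\kappa^{-1}I\le Q\le\kappa I$. Since $\|X\|_*^2=\operatorname{tr}(Q\tilde XQ\tilde X)$,

$$
\|X\|_*=\|Q^{1/2}\tilde XQ^{1/2}\|\le\kappa\|\tilde X\|. \tag{7}
$$

Also $\tilde E=I-Q^{-1}=Q^{-1}Z$, so the equality in (7) gives $e=\|Z\|$.

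As $P^*$ is a minimizer, $D\Phi(P^*)$ vanishes on $T$. We may therefore replace $I$ by $(P^*)^{-1}$ in (2), which becomes

$$
\operatorname{tr}(\tilde G\tilde X)=\operatorname{tr}(Z\tilde X)\qquad\text{for all }X\in T. \tag{8}
$$

Both $G$ and $E$ lie in $T$, and $Z-\tilde E=Q^{-1}Z^2$. By (8) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
X&=G:&\lambda^2&=\operatorname{tr}(Z\tilde G)\le e\lambda,\\
X&=E:&\kappa^{-1}e^2&\le\operatorname{tr}(ZQ^{-1}Z)=\operatorname{tr}(\tilde GQ^{-1}Z)\le\kappa\lambda e,\\
X&=G-E:\quad&\|\tilde X\|^2&=\operatorname{tr}(Q^{-1}Z^2\tilde X)\le\kappa e^2\|\tilde X\|.
\end{aligned}
$$

The first two lines give the first two bounds in (6). The third line and (7) give the last. ■

### C. Convergence Result

We can now prove [3, Theorem V.1].

*Theorem V.1:* The cost $\Phi$ has a unique minimizer $P^*$ on $\mathcal P$. For every $P_0\in\mathcal P$, the iterates

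$$
P_{k+1}=P_k-\alpha(P_k)\operatorname{grad}\Phi(P_k) \tag{9}
$$

remain in $\mathcal P$ and converge quadratically to $P^*$. More precisely, $P_k\to P^*$ and, with $\kappa$ as in Lemma III.1,

$$
\|P_{k+1}-P^*\|_*\le(2+\kappa^2)\,\|P_k-P^*\|_*^2\qquad\text{for all }k\ge0. \tag{10}
$$

The step size $\alpha$ is continuous on $\mathcal P$, and $\alpha(P)\to1$ as $P\to P^*$.

*Proof:* Fix a minimizer $P^*$, which exists by Lemma III.1 and lies in $K$. By Lemma V.1, all iterates lie in $K$ as well. Hence (6) holds at every iterate with the same $\kappa$.

Since $\Phi$ is bounded below, the decreases $\Phi(P_k)-\Phi(P_{k+1})$ tend to zero. The right side of (5) is an increasing function of $\lambda$, positive for $\lambda>0$. Thus $\lambda(P_k)\to0$, and the bound $e\le\kappa^2\lambda$ gives $P_k\to P^*$. The sequence does not depend on which minimizer was fixed, so the minimizer is unique.

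For the rate, take $P=P_k$ and write

$$
P_{k+1}-P^*=(1-\alpha)E+\alpha(E-G).
$$

By (4) and (6),

$$
\|P_{k+1}-P^*\|_*\le2\lambda e+\kappa^2e^2\le(2+\kappa^2)e^2.
$$

Finally, $\alpha=s^2$ is continuous because $\lambda$ is, and $\lambda(P^*)=0$ gives $\alpha(P^*)=1$. ■

All norms on $\mathcal S$ are equivalent, so (10) holds in any norm after a change of constant.

*Remark:* Near the optimum, the constant in (10) can be taken independent of the data. If $e<1$, the eigenvalues of $Q$ lie in $[1-e,1+e]$, so Lemma V.2 applies with $\kappa=1/(1-e)$. In particular, $\|P_k-P^*\|_*\le1/4$ implies $\|P_{k+1}-P^*\|_*\le4\|P_k-P^*\|_*^2$, whatever the number of fingers, the friction coefficients, or the load.

## VI. Conclusion

The convergence theorem of [3] follows from an elementary descent estimate and three evaluations of the linear equation (8). The proof treats point and soft finger contacts together, covers every strictly feasible starting point, and gives a quadratic error bound at every iteration. It relies on the particular form of the log-determinant cost, and does not replace the theory of self-concordance for general barriers.
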